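# Lifted partition inequalities for capacitated survivable network design with directed p-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the polyhedron of capacitated networks protected against single-edge failures by directed p-cycles. Its p-cycle flow partition inequalities, due to Atamtürk and Rajan, can define facets only if no p-cycle uses too many edges of the cut. We remove this restriction by lifting all p-cycle variables simultaneously, with explicit coefficients.

On a complete graph in which neither side of the partition has exactly two nodes, the lifted inequality defines a facet whenever its demand is non-integral and exceeds two capacity units. The demand may be that of any set of commodities crossing the cut in one direction, except that an inequality without flow variables must use the larger of the two directional totals. The threshold of two units cannot be lowered for these inequalities. Under the same demand conditions, the lifted inequalities without flow variables define facets on every graph in which both sides are 2-edge-connected.

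*Keywords:* Survivable network design; p-cycles; Lifting; Facets; Partition inequalities

## 1. Introduction

In capacitated survivable network design, one buys integer amounts of capacity on the edges of a graph and routes a set of commodities, leaving enough room to restore the flow of any single edge that fails. Grover and Stamatelakis [9] propose restoring flow along preconfigured cycles, called p-cycles. Rajan and Atamtürk [12] formulate a model, SNP, in which flows and fractional reservations on directed p-cycles are chosen together. They study a more conservative variant in [13].

Inequalities defined on a partition of the nodes are a standard tool for such models; see Atamtürk and Günlük [2] for a survey. For problems without failures, Bienstock and Günlük [6] and Atamtürk [1] study partition inequalities that involve the flows of a subset of the commodities. Raack et al. [11] show that facets obtained from a cut carry over to the network when both sides of the cut are suitably connected. Bienstock and Muratore [7] and Balakrishnan et al. [4] give partition inequalities for other survivability models.

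The work closest to ours is that of Atamtürk and Rajan [3], and we know of no later facet results for SNP. They obtain the *p-cycle flow partition inequalities* by mixed-integer rounding [10]. Their main theorem, stated for complete graphs, requires that no two disjoint matchings among the cut edges appearing in the inequality have more than $\eta$ edges together, where $\eta$ is the rounded demand across the cut. Some restriction of this kind is unavoidable for their inequality. For instance, if it has no flow variables and both sides $A,B$ have at least three nodes, it is a facet only when $\eta\ge 2\min\{|A|,|B|\}$.

Here we strengthen the inequality so that no such restriction is needed. For complete graphs with $|A|,|B|\neq2$, and under the demand assumptions of Section 2.2, the lifted inequality is a facet as soon as $\eta\ge3$, whatever the cut edges and however large the graph (Theorem 1). It is also a facet for smaller $\eta$ if one side is a single node or if the matching condition holds. The last case repairs the theorem of [3], which fails in a boundary case (Remark 3). Theorem 2 treats graphs that are not complete.

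Simultaneous lifting goes back to Zemel [15], and Richard et al. [14] develop the lifting of continuous variables for mixed knapsack sets. Our validity proof is a disjunctive argument in the sense of Balas [5]. The facet proof uses the interchange method, as does [3].

Section 2 recalls the model and the known inequalities. In Section 3 we derive the lifted inequalities, prove the facet results, and discuss special cases and separation. Section 4 lists what remains open.

**Notations and assumptions**

We largely keep the notation of [3]. Let $G=(N,E)$ be a simple graph and let $F$ contain both orientations of each edge. For an arc $b$, write $[b]$ for its edge and $\bar b$ for its reverse; the same notation applies to sets of arcs. Commodity $k\in K$ has source $s^k$, destination $t^k\ne s^k$ and rational demand $d^k>0$, measured in capacity units. We write $v\langle H\rangle=\sum_{h\in H}v_h$, and $\mathbf 1_c$ is a unit vector. The symbol $\epsilon$ denotes a sufficiently small positive number. A single node counts as a 2-edge-connected graph.

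## 2. Survivable network design with p-cycles

### 2.1. Mathematical formulation

A *p-cycle* is a simple directed cycle with at least three arcs. Let $\mathcal C$ be the set of p-cycles and $\bar c$ the reverse of $c$. Put $\alpha^c_b=1$ if $c$ contains arc $b$, and $\alpha_b^c=0$ otherwise. A p-cycle *covers* $b$ if it contains $\bar b$ or has $[b]$ as a chord. Let $\mathcal C^b$ be the set of p-cycles covering $b$.

The variables are capacities $x\in\mathbb Z_+^E$, flows $y\in\mathbb R_+^{F\times K}$ and reservations $z\in\mathbb R_+^{\mathcal C}$. The constraints of SNP are

$$\sum_{(uv)\in F}y^k_{uv}-\sum_{(vu)\in F}y^k_{vu}=\begin{cases}d^k&u=s^k,\\-d^k&u=t^k,\\0&\text{otherwise,}\end{cases}\qquad u\in N,\ k\in K,\tag{1}$$

$$\sum_{k\in K}y^k_b\le z\langle\mathcal C^b\rangle,\qquad b\in F,\tag{2}$$

$$\sum_{k\in K}y^k_b+\sum_{c\in\mathcal C}\alpha^c_bz_c\le x_{[b]},\qquad b\in F.\tag{3}$$

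We denote the convex hull of the feasible points by conv(SNP).

### 2.2. P-cycle flow partition inequalities

Fix a partition $(A,B)$ of $N$. Let $AB$ and $BA$ be the sets of arcs from $A$ to $B$ and from $B$ to $A$. Let $K_A$ be the commodities going from $A$ to $B$, with total demand $d_A$, and define $K_B$ and $d_B$ symmetrically. Fix also $a=(ij)\in AB$ and $I\subsetneq AB\setminus a$, and put

$$S:=AB\setminus I\setminus a\neq\emptyset,\qquad X:=x\langle[S]\rangle .$$

Let $\mathcal C^a_I$ be the set of p-cycles that cover $a$ and contain no arc of $S$. They may contain arcs of $\bar S$.

Finally, fix $R\subseteq K_A$ and put $y^R_b:=\sum_{k\in R}y^k_b$ and $d:=\sum_{k\in R}d^k$. **Throughout, $d$ is not an integer.** Let $\eta:=\lceil d\rceil$ and $r:=d-\lfloor d\rfloor$. Our facet results also assume

$$I\ne\emptyset,\qquad\text{or}\qquad R=K_A\ \text{ and }\ d_A\ge d_B.\tag{D}$$

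The p-cycle flow partition inequality is

$$y^R\langle I\rangle+z\langle\mathcal C^a_I\rangle+rX\ge r\eta.\tag{4}$$

In [3], $G$ is complete, $R=K_A$ and $d_A\ge d_B$, so (D) holds. Theorem 1 of [3] asserts that (4) defines a facet if $|A|,|B|\ne2$ and

$$|M^1\cup M^2|\le\eta\quad\text{for all disjoint matchings }M^1,M^2\subseteq[S].\tag{5}$$

## 3. Lifted partition inequalities for SNP

Two quantities determine the lifting: the number of edges that a p-cycle forces open, and the capacity it consumes without protecting $a$.

**Definition 1.** The *trace* $T_c$ of a p-cycle $c$ is the set of edges of $[S]$ that it uses, in either direction. Let $n_c:=|T_c|$, and call $c$ *long* if $n_c>\eta$. Let

$$n_c^*:=\max\{n_{c'}: c'\in\mathcal C,\ T_{c'}\supseteq T_c\},\qquad \mathcal H:=\{c\in\mathcal C_I^a:n_c\ge\eta\}.$$

**Definition 2.** Let $f_c$ be the number of arcs of $S$ on $c$. The *waste* of $c$ is $w_c:=f_c-1$ if $c\in\mathcal C^a$, and $w_c:=f_c$ otherwise.

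At a feasible point, $z_c>0$ implies $x_e\ge1$ for all $e\in T_c$, and so $X\ge n_c$. We have $w_c\ge-1$, with equality exactly on $\mathcal C^a_I$. Since $f_c+f_{\bar c}=n_c$,

$$w_c+w_{\bar c}\ge n_c-2.\tag{6}$$

A p-cycle visits both $i$ and $j$ if and only if it contains $a$ or covers $a$, and it cannot do both. Hence, if $I=\emptyset$, then $w_c$ is the number of arcs of $c$ in $AB$, less one if $c$ visits both $i$ and $j$. In particular,

$$w_c=w_{\bar c}\ge0\qquad\text{if }I=\emptyset.\tag{7}$$

The following lemma is the basic cut inequality of [3], with all p-cycle terms retained.

**Lemma 1.** *Every feasible point satisfies*

$$\sigma:=y^R\langle I\rangle+X-\sum_{c\in\mathcal C}w_cz_c-d\ \ge\ y^R\langle BA\rangle\ \ge\ 0.$$

**Proof.** By (1), $d+y^R\langle BA\rangle=y^R\langle I\rangle+y^R_a+y^R\langle S\rangle$. By (2), $y^R_a\le z\langle\mathcal C^a\rangle$. By (3), $y^R\langle S\rangle\le X-\sum_cf_cz_c$. ■

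### 3.1. Lifted p-cycle flow partition inequalities

For integers $n$, let $\varphi(n):=0$ if $n<\eta$, and

$$\varphi(n):=r\,\frac{n-\eta}{n-d}=r-\frac{r(1-r)}{n-d}\qquad\text{if }n\ge\eta.\tag{8}$$

Thus $0\le\varphi<r$, $\varphi(\eta)=0$, and $\varphi$ is strictly increasing for $n\ge\eta$. Define

$$\theta_c:=\begin{cases}\varphi(n_c)&c\notin\mathcal C^a_I,\\ 1&c\in\mathcal C^a_I\setminus\mathcal H,\\ \varphi(n_c^*)&c\in\mathcal H.\end{cases}$$

**Proposition 1.** *If $G$ is complete or $\mathcal H=\emptyset$, the* lifted p-cycle flow partition inequality

$$y^R\langle I\rangle+rX-\sum_{c\in\mathcal C}\theta_cw_cz_c\ \ge\ r\eta\tag{9}$$

*is valid for SNP.*

Inequality (9) dominates (4). Long p-cycles with positive waste receive negative coefficients, the coefficients of $\mathcal H$ fall from $1$ to less than $r$, and nothing else changes. To handle $\mathcal H$ we need an exchange property. The first operation in its proof is the familiar 2-opt move [8].

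**Lemma 2.** *Let $G$ be complete, $c\in\mathcal H$, and let $T$ be a trace with $|T|>\eta$. Then $n_c^*\ge\eta+1$ and $n^*_c\ge|T|-|T_c\setminus T|$.*

**Proof.** The p-cycle $c$ traverses all edges of $M:=T_c$ from $B$ to $A$, so $M$ is a matching. The first bound is clear if $|M|>\eta$. If $|M|=\eta$, add to $M$ one edge of $T\setminus M$. The result is a union of node-disjoint paths, which extends to a Hamiltonian cycle of $G$. Thus $n_c^*\ge\eta+1$.

For the second bound, start with a cycle $D$ whose trace is $T$. While some $[uv]\in M$ is missing from $D$, orient $D$, write $u^+$ for the successor of $u$, and proceed as follows.

- If $u$ and $v$ are both on $D$, replace $[uu^+],[vv^+]$ by $[uv],[u^+v^+]$.
- If exactly one of them, say $u$, is on $D$, replace $[uu^+]$ by $[uv],[vu^+]$.
- If neither is on $D$, replace an edge $[pq]\notin M$ of $D$ by $[pu],[uv],[vq]$.

Each operation produces a simple cycle. It inserts $[uv]\in[S]$ and deletes at most two edges. No deleted edge is in $M$, because $M$ is a matching. Hence the size of the trace falls by at most one per operation, and after at most $|M\setminus T|$ operations the trace contains $M$. ■

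**Proof of Proposition 1.** Let $L$ be the left-hand side of (9) at a feasible point.

*Case 1. $X\le\eta-1$.* Every p-cycle with $z_c>0$ has $n_c<\eta$. Therefore $L=y^R\langle I\rangle+z\langle\mathcal C_I^a\rangle+rX\ge\sigma+d-X+rX$, that is,

$$L-r\eta\ge\sigma+(1-r)(\eta-1-X)\ge0.$$

*Case 2. $X\ge\eta$, and no long p-cycle has $w_cz_c>0$.* All terms of $L$ are non-negative, so $L\ge rX\ge r\eta$.

*Case 3. Some long p-cycle has $w_cz_c>0$.* Among these choose one with the largest trace $T$, and put $\ell:=|T|$ and $\lambda:=\varphi(\ell)\in(0,r)$. Since $\lambda(\ell-d)=r(\ell-\eta)$, we have the identity

$$L-r\eta=\lambda\sigma+(1-\lambda)y^R\langle I\rangle+\sum_{c\in\mathcal C}(\lambda-\theta_c)w_cz_c+(r-\lambda)(X-\ell).\tag{10}$$

If $w_cz_c>0$, then $\theta_c\le\lambda$ by the choice of $T$. If $c\in\mathcal C^a_I\setminus\mathcal H$, then $w_c=-1$ and $\theta_c>\lambda$. Also $X\ge\ell$. So only the terms $-(\lambda-\theta_c)z_c$ with $c\in\mathcal H$ can be negative, and we are done if $\mathcal H=\emptyset$.

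Otherwise $G$ is complete. For $c\in\mathcal H$, Lemma 2 gives $n_c^*-d>1$ and $\ell-n_c^*\le|T_c\setminus T|$. By (8),

$$\lambda-\theta_c=(r-\lambda)\,\frac{\ell-n^*_c}{n^*_c-d}\le(r-\lambda)\,|T_c\setminus T|.$$

All p-cycles of $\mathcal H$ traverse the edges of $[S]$ in the same direction. Summing (3) over the arcs of $\bar S$ whose edges are not in $T$ therefore gives

$$\sum_{c\in\mathcal H}|T_c\setminus T|\,z_c\le x\langle[S]\setminus T\rangle\le X-\ell.$$

Thus the last term of (10) compensates for all the negative terms. ■

**Remark 1** (*Tight points*). Suppose $\mathcal H=\emptyset$. The three cases show that a feasible point satisfying (9) at equality is of one of the following types:

- (a) $X=\eta-1$ and $\sigma=0$.
- (b) $X=\eta$ and $z\langle\mathcal C_I^a\rangle=0$.
- (c) $\sigma=0$, the restriction of $x$ to $[S]$ is the incidence vector of a trace $T$ with $|T|>\eta$, and every p-cycle with $w_cz_c\neq0$ has trace $T$.

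### 3.2. Facets for complete graphs

We now state the main result.

**Theorem 1.** *Let $G$ be complete, let $|A|\ne2$ and $|B|\ne2$, and assume* (D). *The lifted inequality (9) is facet-defining for* conv(SNP) *in each of the following cases:*

1. *$\eta\ge3$;*
2. *$|A|=1$ or $|B|=1$;*
3. *no p-cycle is long.*

Condition (5) implies the third case, because the arcs of a p-cycle in $S$ and in $\bar S$ form two disjoint matchings.

**Proof.** We first record three properties. The rest of the proof uses only these properties, (D), and the validity of (9).

- **(P1)** The subgraphs induced by $A$ and $B$ are 2-edge-connected.
- **(P2)** For each $e\in I$, the arc $\bar e$ is covered by a p-cycle $c\notin\mathcal C^a_I$ with $n_c\le\eta$.
- **(P3)** Each trace $T$ with $|T|>\eta$ is the trace of a p-cycle $c$ with $w_c+w_{\bar c}>|T|-d$.

Property (P1) is clear. For (P2), choose $b\in AB\setminus\{a,e\}$. If both sides have at least three nodes, choose $b$ with no end in common with $a$. There is a Hamiltonian p-cycle whose only crossing arcs are $a$ and $\bar b$. It has $[e]$ as a chord, does not cover $a$, and has at most one edge in its trace.

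In the first case of the theorem, (P3) follows from (6), since $d>2$. In the second case, a trace with more than $\eta$ edges consists of two edges at the single node. The triangle through them misses an end of $a$, so its two orientations have total waste $2>|T|-d$. In the third case (P3) is vacuous.

*Construction of feasible points.* For each $b\in AB\setminus a$, use (P1) to fix a p-cycle $g_b^+$ whose only crossing arcs are $b$ and $\bar a$. Let $g_b^-$ be its reverse. Then $g_b^+$ covers $a$ and $\bar b$, and $g_b^-$ covers $\bar a$ and $b$. The set

$$\mathcal C_0:=\{c\in\mathcal C:w_c=0,\ n_c\le1\}$$

contains all non-crossing p-cycles, all $g_b^-$, and all $g_s^+$ with $s\in S$. Its variables do not appear in (9). For $e\in I$, the p-cycle $g_e^+$ belongs to $\mathcal C_I^a$ and has an empty trace.

We fix a *standard routing*, with one path for each commodity. Commodities with both ends on one side stay on that side. Those of $R$ cross only on $a$, and those of $K_B$ cross only on $\bar a$. Those of $K_A\setminus R$ cross only on a fixed arc of $I$, which is possible by (D).

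To *pad* a point, add a number larger than the total demand to $z_c$ for all non-crossing $c$ and for all $c=g_e^-$ with $e\in I$. Then choose the capacities outside $[S]$ so large that (3) is strict on all arcs outside $S\cup\bar S$. Padding does not affect (9), nor (3) on $S\cup\bar S$. With the standard routing, it makes (2) strict on the non-crossing arcs, on $I$, and, if $I\neq\emptyset$, on $\bar a$.

For $s\in S$, define a point $\Delta_s$ as follows. Set $x_{[s]}=\eta$ and $x=0$ on the rest of $[S]$. Reserve $(d+\eta)/2$ on each of $g_s^+$ and $g_s^-$, use the standard routing, and pad. This point is feasible and tight for (9). Both (2) and (3) are strict on $s,\bar s,a,\bar a$, on $I$, and on all non-crossing arcs. For $\bar a$ with $I=\emptyset$, this uses $d_B\le d$.

Further points come from *plans*. A plan is a pair $(\xi,\zeta)\in\mathbb Z_+^{[S]}\times\mathbb R_+^{\mathcal C}$ such that

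$$\sum_c\alpha^c_b\zeta_c\le\xi_{[b]}\quad(b\in S\cup\bar S),\qquad\qquad \xi\langle[S]\rangle-\sum_cw_c\zeta_c\ge d.$$

It is *tight* if $r\,\xi\langle[S]\rangle-\sum_c\theta_cw_c\zeta_c=r\eta$.

**Claim 1.** *Each plan gives a feasible padded point $\Delta(\xi,\zeta)$ with the standard routing, such that $x=\xi$ on $[S]$, the vector $z-\zeta$ is non-negative and supported on $\mathcal C_0$, and $z\langle\mathcal C^a\rangle=\xi\langle[S]\rangle-\sum_cw_c\zeta_c$. If the plan is tight, this point is tight for (9).*

**Proof.** Start from $z=\zeta$. For each $s\in S$, add the unused capacity of $s$ to $z_{g_s^+}$ and the unused capacity of $\bar s$ to $z_{g_s^-}$. Then pad. Constraints (3) hold, and (2) needs checking only on $a$ and, if $I=\emptyset$, on $\bar a$. For $a$,

$$z\langle\mathcal C^a\rangle=\zeta\langle\mathcal C^a\rangle+\xi\langle[S]\rangle-\sum_cf_c\zeta_c=\xi\langle[S]\rangle-\sum_cw_c\zeta_c\ge d.$$

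The same count gives $z\langle\mathcal C^{\bar a}\rangle\ge\xi\langle[S]\rangle-\sum_cw_{\bar c}\zeta_c$. If $I=\emptyset$, this is at least $d\ge d_B$, by (7) and (D). The last assertion holds because $y^R\langle I\rangle=0$ and the variables of $\mathcal C_0$ do not appear in (9). ■

Let $\mathcal F$ be the face defined by (9). It contains $\Delta_s$, and it is proper because $x_{[s]}$ can be increased. Suppose that

$$\sum_{e\in E}\beta_ex_e+\sum_{k\in K}\sum_{b\in F}\pi^k_by^k_b+\sum_{c\in\mathcal C}\kappa_cz_c=\gamma\tag{11}$$

holds on $\mathcal F$. It suffices to reduce (11) to $0=0$ by subtracting multiples of (1) and of the equality form of (9).

*Coefficients determined at $X=\eta$.* At $\Delta_s$ we may increase any capacity outside $[S]$, so $\beta_e=0$ for $e\notin[S]$. If $c\in\mathcal C_0$, then $T_c\subseteq\{[s]\}$ for some $s\in S$, and we may add $\epsilon$ to $z_c$ at $\Delta_s$. So $\kappa_c=0$ on $\mathcal C_0$.

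Fix $k\in K$. At $\Delta_s$ we may send $\epsilon$ units of commodity $k$ around any directed cycle within one side, including cycles with two arcs. Hence $\pi^k$ is a difference of node potentials on each side. Shifting the potentials on $B$ by a constant and subtracting multiples of (1), we may assume that $\pi^k$ vanishes on all non-crossing arcs and on $a$.

Sending $\epsilon$ units around $\{a,\bar a\}$, $g_s^+$ and $g_s^-$ at $\Delta_s$ now gives $\pi^k_{\bar a}=\pi^k_s=\pi^k_{\bar s}=0$ for all $s\in S$. For $e\in I$ and $k\notin R$, sending $\epsilon$ units around $g_e^+$ gives $\pi^k_e=0$.

Next let $e\in I$ and take $c$ from (P2). Choose $\xi$ with total $\eta$ and with $\xi\ge1$ on $T_c$. Then $(\xi,\epsilon\mathbf 1_c)$ is a tight plan, since $\theta_c=0$ and $\eta>d$. At the corresponding point, (2) and (3) are strict on both $a$ and $\bar e$. A small circulation around $g_e^-$ gives $\pi^k_{\bar e}=0$ for every $k$.

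None of the variables treated so far appears in (9). We may therefore subtract a multiple of the equality form of (9) to make $\gamma=0$. Substituting $\Delta_s$ gives $\beta_{[s]}=0$ for all $s\in S$. By Claim 1,

$$\sum_c\kappa_c\zeta_c=0\qquad\text{for every tight plan }(\xi,\zeta).\tag{12}$$

*The remaining p-cycle coefficients.* Let $c\in\mathcal C$.

*Case 1. $\theta_c=0$.* Then $n_c\le\eta$. Choose $\xi$ with total $\eta$ and with $\xi\ge1$ on $T_c$. The plan $(\xi,\epsilon\mathbf 1_c)$ is tight, so $\kappa_c=0$.

*Case 2. $\theta_c=1$.* Then $w_c=-1$ and $n_c\le\eta-1$. Choose $\xi$ with total $\eta-1$ and with $\xi\ge1$ on $T_c$. Since $r<1$ and $\eta-1+r=d$, the pair $(\xi,r\mathbf 1_c)$ is a tight plan. So $\kappa_c=0$.

*Case 3. $0<\theta_c<1$.* There is a trace $T\supseteq T_c$ with $n:=|T|>\eta$ and $\theta_c=\varphi(n)$. Let $\xi$ be its incidence vector. Take a p-cycle $c_0$ with trace $T$ as in (P3), and let $\mathcal D$ consist of those of $c_0,\bar c_0$ that have positive waste. Each $c'\in\mathcal D$ has $\theta_{c'}=\varphi(n)$, and (P3) gives

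$$t:=\frac{n-d}{\sum_{c'\in\mathcal D}w_{c'}}<1.$$

For $\delta\in\{0,\epsilon\}$, define

$$\zeta^\delta:=\Big(1-\frac{\delta\,w_c}{n-d}\Big)\,t\sum_{c'\in\mathcal D}\mathbf 1_{c'}+\delta\,\mathbf 1_c .$$

The p-cycles $c_0$ and $\bar c_0$ share no arc, $t<1$, and $T_c\subseteq T$. Hence $\zeta^\delta$ respects the capacities $\xi$. Its total waste is exactly $n-d$, and $rn-\varphi(n)(n-d)=r\eta$. So both pairs $(\xi,\zeta^\delta)$ are tight plans. Applying (12) first to $\zeta^0$ and then to $\zeta^\epsilon$ gives $\kappa_c=0$.

*The remaining flow coefficients.* Let $e\in I$ and $k\in R$. Take the point $\Delta(\xi,r\mathbf 1_{g_e^+})$ from Case 2. Move $\epsilon$ units of commodity $k$ to a path that crosses only on $e$, and reduce $z_{g_e^+}$ by $\epsilon$. Both sides of (2) for $a$ fall by $\epsilon$. Every other arc either carries no flow or has slack in (2) and (3) from padding. The new point is thus feasible and tight, and so $\pi^k_e=0$.

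All coefficients of (11) now vanish, and $\mathcal F$ is a facet. ■

The points $\Delta_s$ also give a test for non-facets, which we use three times below. Assume (P1) and (D), and consider a valid inequality of the form (4) or (9).

> (N) If a flow or p-cycle variable is zero at $\Delta_s$ and on the whole face of the inequality, then that face is not a facet.

Indeed, every edge lies on a cycle, so the variable is positive at some feasible point. Its non-negativity constraint therefore defines a proper face. That face contains the face of the inequality, and also the non-tight point obtained from $\Delta_s$ by increasing $x_{[s]}$.

**Remark 2** (*Necessity*). The threshold $\eta\ge3$ cannot be lowered. Let $G$ be complete, $|A|,|B|\ge3$, $I=\emptyset$ and $\eta\le2$, and assume (D). Take distinct nodes $u,u'\in A\setminus i$ and $v,v'\in B\setminus j$. The p-cycle $(i,v,u',u,j,v')$ has trace

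$$T=\{[iv],[u'v],[uj],[iv']\}.$$

Every p-cycle with this trace has $[a]$ as a chord and has waste $1$. A tight point that uses one of them is of type (c) in Remark 1, so these p-cycles have total reservation $4-d>2$. But the two directions of $[iv]$ provide only two units. Hence their variables vanish on the face, and by (N) inequality (9) is not a facet.

The condition on two-node sides cannot simply be deleted either. Let $A=\{i,u\}$ and $I=\emptyset$, and suppose a commodity from $u$ to $i$ has demand larger than $\max\{\eta,|S|\}$. Apply Lemma 1 and (7) to the partition $(\{u\},N\setminus u)$ and the arc $(ui)$. This gives $X>\max\{\eta,|S|\}$, so by Remark 1 the face of (9) is empty.

### 3.3. Facets for general graphs

A facet for the complete graph need not remain a facet when edges are removed. The next theorem gives the exact condition for a large class of graphs and inequalities.

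**Theorem 2.** *Let $G$ be any graph in which $A$ and $B$ induce 2-edge-connected subgraphs. Assume* (D), *$\eta\ge3$ and $\mathcal H=\emptyset$; the last condition holds whenever $|I|<\eta$. Then (9) is facet-defining for* conv(SNP) *if and only if* (P2) *holds. In particular, it is facet-defining if $I=\emptyset$.*

**Proof.** A p-cycle in $\mathcal C^a_I$ crosses at most $|I|$ times in each direction, so $|I|<\eta$ implies $\mathcal H=\emptyset$. Inequality (9) is valid by Proposition 1. Property (P1) is assumed, and (P3) follows from (6). If (P2) holds, the proof of Theorem 1 therefore applies.

Conversely, suppose (P2) fails for $e\in I$, and let $k\in R$. A tight point with $y^k_{\bar e}>0$ has $\sigma>0$ by Lemma 1, so it is of type (b) in Remark 1. By (2), some p-cycle $c$ with $z_c>0$ covers $\bar e$. Then $c\notin\mathcal C^a_I$ and $n_c\le X=\eta$, a contradiction. Hence $y^k_{\bar e}$ vanishes on the face, and (N) applies. ■

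### 3.4. Special cases

For $I=\emptyset$ and $R=K_A$, inequality (4) is the survivable partition inequality $x\langle[AB\setminus a]\rangle\ge\eta$ of Bienstock and Muratore [7]. Its lifted form is

$$x\langle[AB\setminus a]\rangle\ \ge\ \eta+\sum_{c:\,n_c>\eta}\frac{n_c-\eta}{n_c-d_A}\,w_cz_c.\tag{13}$$

By Theorem 2, it defines a facet whenever both sides are 2-edge-connected, $d_A\ge d_B$, and $d_A>2$ is non-integral. For example, with $|A|=|B|=3$ and $d_A=5/2$, it reads

$$x\langle[AB\setminus a]\rangle\ge3+\frac23\sum_{n_c=4}w_cz_c+\frac45\sum_{n_c=5}w_cz_c+\frac67\sum_{n_c=6}w_cz_c .$$

Theorem 1 also shows when no lifting is needed.

**Corollary 1.** *Let $G$ be complete, let $|A|,|B|\ne2$, and assume* (D). *Then (4) defines a facet if and only if no p-cycle is long and $\mathcal H=\emptyset$.*

**Proof.** Under these two conditions (4) and (9) coincide, and the third case of Theorem 1 applies. If $c$ is long or belongs to $\mathcal H$, then $z_c>0$ makes (4) strict. Since $c\notin\mathcal C_0$, test (N) applies. ■

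If $I=\emptyset$ and $|A|,|B|\ge3$, the largest trace in a complete graph has $2\min\{|A|,|B|\}$ edges. So, under (D), the unlifted inequality is a facet exactly when $\eta\ge2\min\{|A|,|B|\}$, whereas (13) is a facet exactly when $\eta\ge3$.

**Remark 3.** Condition (5) is neither sufficient nor necessary for (4) to define a facet, contrary to Theorem 1 and Remark 2 of [3].

For the first point, take the complete graph with $A=\{i\}$ and $B=\{j,v,v'\}$. Let $S=\{(iv)\}$, $I=\{(iv')\}$, $R=K_A$, $d_A=1/2$ and $d_B=0$. Then (5) holds, but the p-cycle $(i,v',j,v)$ belongs to $\mathcal H$. Its coefficient is $1$ in (4) and $0$ in the facet (9).

For the second point, let $G$ be complete, let $[S]$ consist of two node-disjoint 4-cycles, and let $\eta=6$. Two disjoint matchings cover all eight edges, so (5) fails. However, every trace has at most six edges, and the traces of p-cycles in $\mathcal C_I^a$ have at most four. By Corollary 1, inequality (4) is a facet.

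### 3.5. Separation

For a given partition there are only $|AB|$ inequalities (13). Each can be evaluated from $x$ and the p-cycles with positive reservation, so their exact separation takes polynomial time in the size of these data.

For general $I$, any routine that finds a violated inequality (4) also yields a violated inequality (9), valid under the assumptions of Proposition 1. All coefficients outside $\mathcal H$ are read directly from the p-cycle. For $c\in\mathcal H$, computing $n_c^*$ is a longest-cycle problem. Replacing $n_c^*$ by an upper bound such as $\min\{|S|,2|A|,2|B|\}$ preserves validity and dominance over (4), although the result need not be a facet.

## 4. Concluding remarks

On complete graphs without a two-node side, and under (D), every p-cycle flow partition inequality with non-integral demand above two units lifts to the explicit facet (9). The matching condition of [3] is no longer needed.

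Three cases are not settled here. The first is demand below two units when both sides have at least three nodes and long p-cycles exist; Remark 2 shows that other coefficients can be required. The second is partitions with a two-node side. The third is the lifting of $\mathcal H$ in general graphs, where the proof of Lemma 2 is unavailable. We have not tested the inequalities computationally.
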